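\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=magenta,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\SCLdim}{\mathrm{SC\text{-}Ldim}}
\newcommand{\WSCLdim}{\mathrm{WSC\text{-}Ldim}}
\newcommand{\Search}{\mathrm{Search}}

\title{Predict the Last Difficult Label: A Short Proof of the\\
Soundness--Completeness Tradeoff for Chain-of-Thought Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

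\begin{document}
\maketitle

\begin{abstract}
A chain-of-thought verifier reads a reasoning trace and points to its first faulty step. It can point too late, which is a soundness mistake, or too early, which is a completeness mistake. Balcan, Blum, Fragkia, Li and Sharma (2026) characterized the optimal mistake bound of an online verifier with a soundness budget by the SC-Littlestone dimension. Their proof solves an auxiliary learning problem on prefixes and transfers the solution through two online reductions.

We give a direct proof that fits on one page. The labels of a trace are linearly ordered, and our learner predicts the largest label that would leave the version space difficult. One invariant gives both mistake bounds. The upper bound holds for every class. The lower bound uses the two conventions on which the original proof relies, and we show that it is false without either of them.

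The same rule handles linear costs, and it yields a characterization that needs neither convention. We also give a short proof of the same authors' theorem on amplifying weak generators, with no validation stage and a slightly smaller sample size.
\end{abstract}

\section{Introduction}

Learned verifiers are used to check the reasoning of language models one step at a time. A generator that receives such feedback can react to it, so the traces that the verifier sees need not come from a fixed distribution. For this reason, Balcan, Blum, Fragkia, Li and Sharma~\citep{balcan2026} model the verifier as an online learner. Since approving a faulty step is usually worse than refusing a valid one, they allow the learner only $k$ soundness mistakes and ask how few mistakes it can make in total. Their main theorem identifies the answer with a combinatorial parameter $\SCLdim(H,k)$ of the verifier class $H$.

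Their proof introduces a second model, \emph{prefix verification}, and combines four theorems: an upper bound and a lower bound in that model, and a reduction in each direction. The prefix learner compares the dimensions of two subclasses, with special rules for unanimous version spaces and for an exhausted budget. It is analyzed by induction on the sum of the budget and the dimension, and one of the two base cases requires a further induction. In this work we show that the order on the labels lets us dispense with the second model and these case distinctions.

\subsection{Main Contributions}

{\bf A direct proof of the characterization.} Our starting point is the following question.

\begin{center}
\emph{(a) Can the optimal tradeoff be derived without leaving the chain-of-thought model?}
\end{center}

We prove the characterization (Theorem~\ref{thm:main}) with a one-line prediction rule. Among the possible labels of a trace, consider those that would leave too difficult a version space after a completeness mistake, and predict the largest. A larger true label is then affordable by the choice of the prediction. A smaller true label is also affordable, since otherwise the two labels would combine into a mistake tree that we know does not exist. The proof uses no outside results.

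{\bf A characterization for every class.} The lower bound in~\citep{balcan2026} depends on two conventions that appear in its proof but not in its statement (Remark~\ref{rem:conventions}). We show that both are necessary, which leads to a second question.

\begin{center}
\emph{(b) Which guarantees are achievable for an arbitrary class of verifiers?}
\end{center}

Because our rule refers only to labels of whole traces, it answers this question too, for any constraint on the two mistake counts (Theorem~\ref{thm:general}). The linear-cost theorem of~\citep{balcan2026} is a special case.

{\bf Amplification without validation.} Balcan et al.\ also use online verifiers to improve weak generators. They train a sequence of verifiers and select one on a second sample. We show that a uniformly random member of the sequence already has the required guarantees (Theorem~\ref{thm:amplify}). This part is independent of the others.

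\subsection{Related Work}

The model, the dimensions and the theorems that we reprove are due to~\citep{balcan2026}, which follows a statistical treatment of verification in~\citep{balcan2025}. We know of no other proof of these theorems. We keep two devices from~\citep{balcan2026}: padding a prefix with a step that is always rejected, and the search and training procedure for weak generators.

Mistake trees, and the step of joining two of them under a new root, go back to Littlestone's Standard Optimal Algorithm~\citep{littlestone1988}. Daniely et al.~\citep{daniely2011} extended it to many labels, using the fact that at most one label can preserve the dimension. Our rule is a version of that argument for ordered labels and two kinds of mistakes. For binary labels, an optimal algorithm under general constraints on false positives and false negatives was given by Helmbold, Littlestone and Long~\citep{littlestone1993,helmbold2000}, and Theorem~\ref{thm:general} is an ordered-label counterpart of their result. The notion of a $(k,m)$-difficult tree comes from the work of Zhang and Chaudhuri~\citep{zhang2016} on the abstention model of~\citep{sayedi2010}.

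Returning a random iterate of an online learner is a standard form of online-to-batch conversion; see~\citep{helmbold1995,cesabianchi2004}. The exponential-moment bound that we use with it is also standard, and is of the kind used by Littlestone~\citep{littlestone1989}.

\subsection{Structure of the Paper}

Section~\ref{sec:overview} defines the model and states the results. The complete proof of the main theorem is in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} shows that its conventions are needed, and Section~\ref{sec:general} treats general constraints. Section~\ref{sec:amplify} proves the amplification theorem, and Section~\ref{sec:conclusion} lists open questions.

\section{Technical Overview}\label{sec:overview}

\subsection{Formal Definition of Chain-of-Thought Verification}

{\bf Traces and verifiers.} Fix a set $X$ of problems, a set $\Sigma$ of reasoning steps and a length $L\ge1$. A \emph{verifier} is a map $h:X\times\Sigma^*\to\{\yes,\no\}$, and $H$ is a nonempty, possibly infinite, class of verifiers. For a \emph{trace} $z=(x,\tau_{1:L})$ and $\ell\in[L]$, write $z_{1:\ell}=(x,\tau_{1:\ell})$ for its prefix of length $\ell$. The label that $h$ gives to $z$ is
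\[
y_h(z)=\min\bigl(\{\ell\in[L]:h(z_{1:\ell})=\no\}\cup\{\infty\}\bigr),
\]
an element of the ordered set $\cY=\{1<2<\dots<L<\infty\}$. For $V\subseteq H$, let
\[
V[z,y]=\{h\in V:y_h(z)=y\}.
\]
We say that $h$ \emph{reaches} the prefix $z_{1:\ell}$ if $h(z_{1:j})=\yes$ for all $1\le j<\ell$. Labels depend only on the verdicts of $h$ at prefixes that it reaches. A \emph{rejected step} for $H$ is a step $F\in\Sigma$ such that each $h\in H$ rejects every prefix that it reaches and that ends in $F$.

{\bf Online verification.} In each round the learner sees a trace $z$, predicts $\hat y\in\cY$, and is told the true label $y$. The round is a \emph{soundness mistake} if $\hat y>y$ and a \emph{completeness mistake} if $\hat y<y$. A sequence of rounds is \emph{realizable} if a single $h^*\in H$ satisfies $y=y_{h^*}(z)$ in all of them.

\subsection{Verification with a Soundness Mistake Budget}

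{\bf SC-mistake trees.} An \emph{SC-tree} is a finite rooted binary tree with a prefix at each internal node. Two edges leave each internal node: a \emph{straight} edge labeled $\no$ and a \emph{curvy} edge labeled $\yes$. By a \emph{path} we always mean a root-to-leaf path, and its length is its number of edges. A verifier $h$ \emph{witnesses} a path if it reaches each prefix on the path and its verdict there is the label of the edge taken. A class $V$ \emph{shatters} the tree if every path has a witness in $V$. In particular, $V$ shatters the tree consisting of one leaf exactly when $V\ne\varnothing$.

\begin{definition}[SC-Littlestone dimension~\citep{balcan2026}]
Let $k,m$ be integers, possibly negative. A class $V$ is \emph{$(k,m)$-difficult} if it shatters an SC-tree in which each path has more than $k$ straight edges or length at least $m$. For $k\in\N=\{0,1,\dots\}$, let
\[
\SCLdim(H,k)=\sup\{m\in\N: H\text{ is $(k,m)$-difficult}\}.
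\]
\end{definition}

\begin{theorem}[{\citep[Section 2.2.1]{balcan2026}}]\label{thm:main}
Let $k\in\N$ and suppose that $m=\SCLdim(H,k)$ is finite.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item Some deterministic learner makes at most $k$ soundness mistakes, and at most $m$ mistakes in total, on every realizable sequence.
\item Suppose that $H$ has a rejected step. If a deterministic learner makes at most $k$ soundness mistakes on every realizable sequence, then it makes at least $m$ mistakes on some realizable sequence.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:conventions}
We have made two conventions of~\citep{balcan2026} explicit. The rejected step is the hypothesis of the reduction through which they prove (b); see their Section 3.2. The requirement that a witness reach its prefixes is the promise of their prefix model, in which their adversary presents the nodes of the tree. Their printed definition of shattering does not repeat this promise. Omitting it can only increase the dimension, so our part (a) implies theirs under either reading. Part (b) is false if either convention is dropped (Examples~\ref{ex:step} and~\ref{ex:reach}).
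\end{remark}

{\bf Algorithmic approach and proof overview.} The learner holds a version space $V$ and the unspent parts $k,m$ of its two budgets. It ensures that $V$ is never $(k,m+1)$-difficult. We do not have to enforce the budgets separately: if either became negative, a single leaf would violate this invariant. For the lower bound, the adversary walks down a difficult tree and presents each prefix padded to a full trace.

\subsection{Improving Weak Generators with Online Verification}

Suppose that on a $\gamma$ fraction of problems, some available generator always has probability at least $\alpha$ of proposing a correct next step. An online verifier with soundness and completeness mistake bounds $M_s$ and $M_c$ can be trained to filter these proposals. The resulting system outputs an incorrect trace with probability at most $\epsilon M_s/(M_s+M_c)$, and abstains with probability at most $1-\gamma+\epsilon+\delta$. Theorem~\ref{thm:amplify} gives the formal statement.

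The proof rests on two counts. At most $M_s$ training runs return an incorrect trace, and at most $M_s+M_c$ contain a wrong verdict. One inequality turns each count into an error bound for a random iterate.

\section{Online Chain-of-Thought Verification}

\subsection{The Upper Bound}\label{sec:upper}

We use the two ways of forming a tree.

\begin{lemma}\label{lem:trees}
Let $V\subseteq H$, let $z$ be a trace, and let $k,m$ be integers.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=2pt]
\item If $V\neq\varnothing$ and $\min\{k,m\}<0$, then $V$ is $(k,m+1)$-difficult.
\item If $y<y'$, $V[z,y]$ is $(k-1,m)$-difficult and $V[z,y']$ is $(k,m)$-difficult, then $V$ is $(k,m+1)$-difficult.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a single leaf. For (ii), put $z_{1:y}$ at the root, with the tree for $V[z,y]$ below the straight edge and the tree for $V[z,y']$ below the curvy edge. The verifiers in both classes reach $z_{1:y}$. Those in the first class reject it and those in the second accept it, so $V$ shatters the new tree. Every path has gained one edge, and the paths of the first tree have gained a straight edge.
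\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The learner keeps a state $(V,k,m)$, initially $(H,k,\SCLdim(H,k))$. On a trace $z$ it predicts
\[
\boxed{\ \hat y=\text{the largest $y\in\cY$ such that $V[z,y]$ is $(k,m)$-difficult, or $1$ if there is none.}\ }
\]
After a mistake with true label $y$, it replaces $V$ by $V[z,y]$ and decreases $m$ by one. After a soundness mistake it also decreases $k$ by one. We claim that at all times
\begin{equation}\label{eq:invariant}
V\text{ is not $(k,m+1)$-difficult.}
\end{equation}
This holds initially by the definition of the dimension. Consider a mistake made in a state $(V,k,m)$ that satisfies~\eqref{eq:invariant}.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item If $y>\hat y$, then $V[z,y]$ is not $(k,m)$-difficult, by the choice of $\hat y$.
\item If $y<\hat y$, then $\hat y\neq1$, so $V[z,\hat y]$ is $(k,m)$-difficult. By~\eqref{eq:invariant} and Lemma~\ref{lem:trees}(ii), $V[z,y]$ is not $(k-1,m)$-difficult.
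\end{itemize}
In each case this is~\eqref{eq:invariant} for the new state. Since $V$ always contains $h^*$, Lemma~\ref{lem:trees}(i) shows that neither $k$ nor $m$ ever becomes negative. These are the two required bounds.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $F$ be a rejected step, and start at the root of a tree showing that $H$ is $(k,m)$-difficult. At a node $(x,\tau_{1:\ell})$, present the trace $(x,(\tau_1,\dots,\tau_\ell,F,\dots,F))$ of length $L$.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item If $\hat y>\ell$, reveal $\ell$ and take the straight edge. This is a soundness mistake.
\item If $\hat y\le\ell$, reveal the successor of $\ell$ in $\cY$ and take the curvy edge. This is a completeness mistake.
\end{itemize}
Stop at a leaf, and let $h\in H$ witness the path taken. At each node on the path, $h$ accepts the first $\ell-1$ steps. If the edge taken is straight, $h$ rejects step $\ell$. If it is curvy, $h$ accepts step $\ell$ and rejects the following $F$, if there is one. Hence $h$ gives exactly the revealed labels, and the sequence is realizable. The learner's guarantee now implies that the path has at most $k$ straight edges. Its length, which is the number of mistakes, is therefore at least $m$.
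\end{proof}

\subsection{Examples: Both Conventions Are Needed}\label{sec:examples}

Let $X$ consist of one problem, which we omit from the notation, and fix $a\in\Sigma$. Let $H=\{h_0,\dots,h_L\}$, where $h_i$ accepts the prefixes $a^1,\dots,a^i$ and nothing else.

\begin{example}[No rejected step]\label{ex:step}
Take $\Sigma=\{a\}$ and $L\ge2$. Join the nodes $a^1,\dots,a^L$ by curvy edges, and let all other children be leaves. The path that takes the straight edge at $a^j$ is witnessed by $h_{j-1}$, and the all-curvy path by $h_L$. Thus $\SCLdim(H,0)\ge L$. However, there is only one trace. A learner that predicts $1$ in the first round, and the revealed label afterwards, makes no soundness mistake and at most one mistake in total.
\end{example}

\begin{example}[Witnesses that need not reach their prefixes]\label{ex:reach}
Take $\Sigma=\{a,F\}$ and $L=2^d-1$ with $d\ge2$, so that $F$ is a rejected step. The verdict of $h_i$ on $a^\ell$ tells whether $i\ge\ell$. If witnesses did not have to reach their prefixes, binary search for $i$ would give a shattered complete tree of depth $d$, and the dimension would be at least $d$ for every $k$. However, consider the learner that follows $h_L$ until its first mistake. Since $h_L$ accepts whatever the target $h_i$ accepts, this is a soundness mistake, and its true label is $i+1$. The target is then known. So with $k=1$, one mistake suffices.
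\end{example}

\subsection{General Constraints and the Linear Cost Objective}\label{sec:general}

Both conventions disappear if the nodes of the tree hold whole traces, as in~\citep{daniely2011}. A \emph{trace tree} is a finite binary tree in which each internal node has a trace $z$, a straight edge with a label $y\in\cY$, and a curvy edge with a label $y'>y$. A verifier $h$ witnesses a path if at each node $y_h(z)$ is the label of the edge taken. Shattering is defined as before.

In either kind of tree, the \emph{type} of a path is the pair $(s,c)$ of its numbers of straight and curvy edges. A tree \emph{avoids} a set $B\subseteq\N^2$ if no path has its type in $B$. A learner \emph{stays in} $B$ if its pair of soundness and completeness mistake counts lies in $B$ after every finite realizable sequence, including the empty one.

\begin{theorem}\label{thm:general}
For every class $H$ and every $B\subseteq\N^2$, some deterministic learner stays in $B$ if and only if $H$ shatters no trace tree that avoids $B$. With SC-trees in place of trace trees, the ``if'' direction holds for every $H$, and the ``only if'' direction holds when $H$ has a rejected step.
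\end{theorem}

\begin{proof}
Fix one kind of tree. Call $V$ \emph{lost at} $(s,c)$ if it shatters a tree in which every path type $(s',c')$ satisfies $(s+s',c+c')\notin B$. A single leaf shows that a nonempty $V$ is lost at every point outside $B$. If $y<y'$, $V[z,y]$ is lost at $(s+1,c)$, and $V[z,y']$ is lost at $(s,c+1)$, then $V$ is lost at $(s,c)$. To see this, join trace trees under the root $z$ with edge labels $y,y'$, or join SC-trees as in Lemma~\ref{lem:trees}.

Suppose that $H$ is not lost at $(0,0)$. With version space $V$ and mistake counts $(s,c)$, predict the largest $y$ such that $V[z,y]$ is lost at $(s,c+1)$, or $1$ if there is none. After a mistake, restrict $V$ to the verifiers that give the true label. Then $V$ is never lost at the current counts: after a completeness mistake by maximality, and after a soundness mistake by the joining step. As $h^*\in V$, the counts stay in $B$.

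Conversely, suppose that $H$ shatters a tree that avoids $B$. At a node $z$ of a trace tree with edge labels $y<y'$, present $z$, reveal $y$ if $\hat y>y$ and $y'$ otherwise, and follow the corresponding edge. In an SC-tree, use the adversary of Section~\ref{sec:lower}. The resulting sequence is realizable, and the mistake counts equal the type of the path, which lies outside $B$.
\end{proof}

With $B=\{(s,c):s\le k,\ s+c\le m\}$, this determines the optimal bound under a soundness budget for every class. For costs $\gamma_s,\gamma_c\ge0$, give a path of type $(s,c)$ the weight $\gamma_ss+\gamma_cc$. Let $\WSCLdim(H)$ be the supremum, over SC-trees shattered by $H$, of the least weight of a path.

\begin{corollary}[{\citep[Section 2.2.2]{balcan2026}}]
Charge $\gamma_s$ per soundness mistake and $\gamma_c$ per completeness mistake. Some deterministic learner pays at most $\WSCLdim(H)$ on every realizable sequence. If $H$ has a rejected step and $W<\WSCLdim(H)$, then every deterministic learner pays more than $W$ on some realizable sequence.
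\end{corollary}

\begin{proof}
Since trees are finite, $H$ shatters an SC-tree that avoids $\{(s,c):\gamma_ss+\gamma_cc\le W\}$ exactly when $W<\WSCLdim(H)$. Apply Theorem~\ref{thm:general}.
\end{proof}

\section{Improving Weak Generators with Online Verification}\label{sec:amplify}

We work in the setting of~\citep[Section 4.1]{balcan2026}. Problems are drawn from a distribution $D$, and during training an oracle returns the verdicts of the target $h^*\in H$. A verdict is \emph{wrong} if it differs from that of $h^*$. A trace is \emph{incorrect} if $h^*$ rejects one of its prefixes.

A \emph{prefix learner} maps each finite sequence of labeled prefixes to a verifier, which it uses for its next prediction. It has \emph{mistake bounds} $(M_s,M_c)$ if it makes at most $M_s$ wrong acceptances and $M_c$ wrong rejections on any sequence of prefixes that the target reaches, labeled by the target. (For a randomized learner that always obeys these bounds, fix its random bits.)

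{\bf Verifier-guided search.} Let $\cG$ be a set of $N$ generators, let $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, and put $r=\lceil\alpha^{-1}\ln(L/\delta)\rceil$. For a verifier $f$ and a problem $x$, the procedure $\Search(f,x)$ builds a trace in rounds, starting with no steps. In each round every generator proposes a random next step, and $f$ gives a verdict on each proposed extension. The first accepted proposal, if any, is appended. The procedure returns the trace when it has $L$ steps, and abstains after $r$ consecutive rounds with no acceptance. It thus gives at most $LNr$ verdicts.

The distribution of a proposal may depend on $x$ and on all earlier proposals and verdicts in the same run. The set $\cG$ is \emph{$\alpha$-good for $x$} if, after any history with no wrong verdict and fewer than $L$ appended steps, some generator proposes a step that $h^*$ accepts with probability at least $\alpha$. It is \emph{$(\alpha,\gamma)$-good} if this holds with probability at least $\gamma$ over $x\sim D$.

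\begin{theorem}\label{thm:amplify}
Let $\cG$ be $(\alpha,\gamma)$-good, let $\epsilon\in(0,1)$, and suppose we have a prefix learner with mistake bounds $(M_s,M_c)$, where $M=M_s+M_c\ge1$. From
\[
n=\left\lceil\frac{2M}{\epsilon}\left(1+\frac{\ln(2/\delta)}{\max\{M_s,1\}}\right)\right\rceil
\]
problems drawn from $D$ and at most $nLNr$ oracle calls, we can construct a generator with the following guarantee. With probability at least $1-\delta$ over training, on a fresh $x\sim D$ it returns an incorrect trace with probability at most $\epsilon M_s/M$, and abstains with probability at most $1-\gamma+\epsilon+\delta$.
\end{theorem}

\begin{proof}
\emph{Construction.} For $t=1,\dots,n$, let $f_t$ be the learner's current verifier. Draw $x_t\sim D$, run $\Search(f_t,x_t)$, and check its verdicts with the oracle. If the run returns an incorrect trace, give the learner the shortest prefix of that trace that $h^*$ rejects, with its label. Otherwise, if some verdict was wrong, give it the prefix with the first wrong verdict, with its label. The final generator, on input $x$, draws $t\in[n]$ uniformly and runs $\Search(f_t,x)$.

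Each prefix given to the learner is reached by $h^*$ and misclassified by $f_t$, and in the first case it is wrongly accepted. Hence at most $M_s$ training runs return an incorrect trace, and at most $M$ contain a wrong verdict.

\emph{From counts to probabilities.} Fix one of these two events, and let $b\in\{M_s,M\}$ be the bound on its count. Let $I_t$ be its indicator in run $t$, and let $p_t$ be its probability given the earlier runs. The probability of the event for the final generator is $\bar p=\frac1n\sum_tp_t$. Since
\[
\mathbb E\bigl[2^{-I_t}\mid\text{earlier runs}\bigr]=1-p_t/2\le e^{-p_t/2},
\]
the product $\prod_t2^{-I_t}e^{p_t/2}$ has expectation at most $1$. It is also at least $e^{n\bar p/2-b}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\bar p\le\frac{2\bigl(b+\ln(2/\delta)\bigr)}{n}.
\]
If $b\ge1$, then $b\ge\max\{M_s,1\}$, and the right side is at most $\epsilon b/M$. If $b=0$, then $\mathbb E\bar p=0$, so $\bar p=0$ almost surely. By a union bound, with probability at least $1-\delta$ the final generator returns an incorrect trace with probability at most $\epsilon M_s/M$ and gives some wrong verdict with probability at most $\epsilon$.

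\emph{Abstention.} Couple $\Search(f_t,x)$ with $\Search(h^*,x)$ so that they agree until the first wrong verdict. If $\cG$ is $\alpha$-good for $x$, each round of the latter appends a step with conditional probability at least $\alpha$, so it abstains with probability at most $L(1-\alpha)^r\le\delta$. The final generator therefore abstains with probability at most $(1-\gamma)+\delta+\epsilon$.
\end{proof}

\begin{remark}
The two error bounds are those of~\citep{balcan2026}, where $\epsilon$ is written as $\epsilon_s+\epsilon_c$. Their sample size is
\[
O\!\left(\frac M\epsilon+\frac{M}{\epsilon(\min\{M_s,M_c\}+1)}\log\frac M\delta\right).
\]
Ours has $M_s$ in place of $\min\{M_s,M_c\}$ and $\log(1/\delta)$ in place of $\log(M/\delta)$. Our number of oracle calls is $O\bigl(\frac M\epsilon\log\frac1\delta\cdot\frac{LN}\alpha\log\frac L\delta\bigr)$, which is also within their bound. In exchange, our generator randomizes over at most $M+1$ verifiers, whereas theirs uses a single one.
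\end{remark}

\section{Conclusions and Future Research}\label{sec:conclusion}

Soundness and completeness mistakes are overestimates and underestimates of an ordered label. Once the problem is viewed this way, an optimal learner needs only to predict the largest label that it cannot afford to underestimate. The structure of reasoning traces enters in just two places: a trace is cut to a prefix in the upper bound, and a prefix is padded to a trace in the lower bound.

\paragraph{Open questions.} Like the learner of~\citep{balcan2026}, ours is not claimed to be computationally efficient. For which natural classes can $(k,m)$-difficulty be decided quickly? It would also be interesting to find an analogue of Theorem~\ref{thm:general} for randomized learners whose two mistake counts are constrained only in expectation.

\begin{thebibliography}{99}

\bibitem{balcan2026}
M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, and D. Sharma.
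Verify to amplify: Improving reasoning via learned chain-of-thought verification.
arXiv:2603.03538, 2026.

\bibitem{balcan2025}
M.-F. Balcan, A. Blum, Z. Li, and D. Sharma.
On learning verifiers and implications to chain-of-thought reasoning.
In \emph{NeurIPS}, 2025.

\bibitem{cesabianchi2004}
N. Cesa-Bianchi, A. Conconi, and C. Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9), 2004.

\bibitem{daniely2011}
A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz.
Multiclass learnability and the ERM principle.
In \emph{COLT}, 2011. arXiv:1308.2893.

\bibitem{helmbold2000}
D. P. Helmbold, N. Littlestone, and P. M. Long.
On-line learning with linear loss constraints.
\emph{Information and Computation}, 161(2), 2000.

\bibitem{helmbold1995}
D. P. Helmbold and M. K. Warmuth.
On weak learning.
\emph{Journal of Computer and System Sciences}, 50(3), 1995.

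\bibitem{littlestone1988}
N. Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2(4), 1988.

\bibitem{littlestone1989}
N. Littlestone.
From on-line to batch learning.
In \emph{COLT}, 1989.

\bibitem{littlestone1993}
N. Littlestone and P. M. Long.
On-line learning with linear loss constraints.
In \emph{COLT}, 1993.

\bibitem{sayedi2010}
A. Sayedi, M. Zadimoghaddam, and A. Blum.
Trading off mistakes and don't-know predictions.
In \emph{NeurIPS}, 2010.

\bibitem{zhang2016}
C. Zhang and K. Chaudhuri.
The extended Littlestone's dimension for learning with mistakes and abstentions.
In \emph{COLT}, PMLR 49:1584--1616, 2016. arXiv:1604.06162.

\end{thebibliography}

\end{document}
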